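# The linear regime of two-layer ReLU networks does not survive large samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the phase diagram of Luo, Xu, Ma and Zhang, a two-layer ReLU network is in the *linear* regime if the relative change of its input weights, over all training time, vanishes as the width $m$ grows. The training set is fixed in that limit. We ask what remains of this regime when the sample grows with the width or is replaced by its distribution, and we answer for one-dimensional inputs. For the population risk there are smooth targets for which the linear regime is empty: at every initialization scale, the input weights move by a fixed fraction of their norm. For a piecewise quadratic target and $n=m^\nu$ random samples, we find the exact exponent $\nu_c=4-\gamma+\max(\gamma',0)$ at which the stationary points near initialization disappear, where $(\gamma,\gamma')$ are the coordinates of the diagram. Above this exponent, gradient flow leaves the neighbourhood of initialization in polynomial time. Finally, with an arbitrarily small rounding at zero input weight, the neural tangent kernel scaling fails to be linear for every non-affine analytic target, under any analytic input density that vanishes exactly at the ends of the interval.

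## 1 Introduction

Depending on how it is scaled, a wide neural network may keep its features almost frozen during training or change them completely. Consider

$$
f_\theta(x)=\frac1\alpha\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad a_k^0\sim N(0,\beta_1^2),\quad w_k^0\sim N(0,\beta_2^2I),
$$

with $\sigma(z)=z_+=\max(z,0)$. Luo, Xu, Ma and Zhang [1] organized these behaviours with the coordinates

$$
\gamma=-\lim_{m\to\infty}\frac{\log\kappa}{\log m},\qquad \gamma'=-\lim_{m\to\infty}\frac{\log\kappa'}{\log m},\qquad \kappa=\frac{\beta_1\beta_2}{\alpha},\quad \kappa'=\frac{\beta_1}{\beta_2}.
$$

Their order parameter is the largest relative distance of the input weights from initialization over $t\in[0,\infty)$. They proved that it tends to zero when

$$
\gamma-\gamma'_+<1. \tag{1}
$$

This linear regime contains the neural tangent kernel (NTK), LeCun and He scalings.

The sample in [1] is drawn from a distribution, but it stays fixed as $m\to\infty$. Since the boundary (1) mentions neither the sample nor its size, it looks like a property of the learning problem. Is it? We show that it is not. The linear regime can vanish entirely for the population risk, even for a noiseless $C^\infty$ target. With $n=m^\nu$ samples of the target $(s-\frac12)_+^2$, the part of (1) in which training has a resting point near initialization is, up to its boundary,

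$$
\gamma-\gamma'_+<\min(1,\,4-\nu). \tag{2}
$$

Thus the boundary stays in place until $n\approx m^3$ and then moves rigidly to the left.

Two difficulties arise. First, when $n\gg m$ the tangent kernel is singular, so there is no spectral gap with which to follow the trajectory for all time. We determine instead where the trajectory can stop. Second, a finite sample creates stationary points that the population risk does not have, because the network can hide a steep step between two adjacent inputs. Finding the threshold requires the exact order of the smallest step that it must hide.

## 2 Related works

Laziness for all time is known when the kernel is positive definite on the sample [1, 2]. For under-parameterized or population problems, comparisons with kernel dynamics are usually made up to a stopping time or a prescribed accuracy [3, 4]. Boix-Adserà and Littwin [5] give the worst-case time horizon over smooth models. An exception is the under-parameterized theorem of Chizat, Oyallon and Bach [2]. For smooth models with zero initial output and a differential of locally constant rank, it gives lazy convergence to a local minimum at large output scale. Theorem 1 shows that this conclusion fails for ReLU networks with mirrored initialization, however large the scale.

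The closest work is on stationary points in one dimension. Their cellwise orthogonality and the equidistribution of their knots belong to the theory of free-knot splines; see for example [6]. Welper [7] showed that sufficiently resolved critical points of shallow networks obey adaptive approximation bounds on convex and concave pieces of the target. Lemmas 2, 3 and 7 below are versions of these known facts, proved here in the form we need. Gallon, Jentzen and Lindner [8] showed that gradient flow can diverge for a discontinuous target. Williams et al. [9] described how knots are attracted to sample points.

For one strongly convex polynomial target, the preprint [10] constructs locally attracting families of every effective width $k$, associated with exactly $k$ positive output weights. Our proof of Theorem 3 uses a statement in the converse direction. It rests on the instability of coinciding neurons under splitting, an idea going back to Fukumizu and Amari [11].

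To our knowledge, these works contain neither a width-independent lower bound on the order parameter inside (1) nor a sample-size threshold for it.

## 3 The normalized model

Inputs are $x=(s,1)$ with $s\in[0,1]$, so $w_k=(u_k,v_k)$ includes the bias. Let $f^*$ be a continuous target. Let $\mu$ be a probability measure on $[0,1]$, either an input distribution or an empirical measure. In the normalization of [1],

$$
f_\theta(s)=\kappa\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad r=f^*-f_\theta,\qquad R(\theta)=\frac12\int r^2\,d\mu .
$$

The initial parameters are independent standard Gaussians. Theorems 1 and 2 also allow the antisymmetrical initialization (ASI) used in [1], in which the second half of the neurons consists of the mirrored copies $(-a_k^0,w_k^0)$ of the first half.

A *solution* is a locally absolutely continuous curve satisfying, for almost every $t\ge0$,

$$
\dot a_k=\frac{\kappa}{\kappa'}\,w_k\cdot D_k,\qquad \dot w_k=\kappa\kappa' a_kD_k,\qquad D_k=\int r\,\xi_k\,x\,d\mu . \tag{3}
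$$

Here $\xi_k(t,s)\in[0,1]$ is measurable and equals $\sigma'(w_k\cdot x)$ wherever $w_k\cdot x\neq0$. A point is *stationary* if the right-hand sides vanish for some such choice of the $\xi_k$.

For each $s$, we have $\dot w_k\cdot x=0$ for almost every $t$ at which $w_k\cdot x=0$. So the chain rule holds for every choice of $\xi_k$, and

$$
-\dot R=V^2:=\frac{\kappa^2}{\kappa'}\sum_k(w_k\cdot D_k)^2+\kappa^2\kappa'\sum_k a_k^2|D_k|^2 . \tag{4}
$$

Equation (3) also gives the familiar conservation law [1, 12]

$$
\kappa'^2a_k^2-|w_k|^2=\kappa'^2(a_k^0)^2-|w_k^0|^2 . \tag{5}
$$

We call $\theta$ *admissible* if it satisfies (5) for all $k$.

A neuron has a *knot* at $b_k=-v_k/u_k$ if $u_k\neq0$ and $b_k\in(0,1)$. We use this term even if $a_k=0$. The neuron faces right if $u_k>0$ and left if $u_k<0$. It is *full* if $w_k\cdot x>0$ on all of $[0,1]$.

## 4 Phase diagram for growing samples

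### 4.1 Regime identification

Write $\theta_a$ and $\theta_w$ for the output and input weights, and set

$$
\mathrm{RD}(\theta)=\frac{\|\theta_w-\theta_w^0\|}{\|\theta_w^0\|}.
$$

As in [1], training is in the linear regime if $\sup_t\mathrm{RD}(\theta(t))\to0$ as $m\to\infty$. By (5), a trajectory with bounded $\mathrm{RD}$ is bounded, so it accumulates at admissible stationary points. The linear regime therefore needs such points with $\mathrm{RD}=o(1)$.

### 4.2 Intuitive scaling analysis

This subsection is heuristic. Near initialization, (5) limits both the values and the slopes of the network to the order of

$$
\mathcal C=m\kappa\,(1+1/\kappa')=m^{1-\gamma+\gamma'_++o(1)} .
$$

This is the capability that appears in the scaling analysis of [1], and (1) says that $\mathcal C\gg1$.

Take $f^*=(s-\frac12)_+^2$ with uniform inputs. At a stationary point, the network is the least-squares line between any two consecutive kinks. On the curved half some piece has length $\gtrsim1/m$, which leaves a residual $\gtrsim m^{-2}$ at its ends. Continuity passes this value from one piece to the next. The piece that crosses $s=\frac12$ transmits a residual $\gtrsim m^{-3}$ to the flat half.

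If knots remain on the flat half, the residual vanishes at the sample points to the left of that piece. It must then fall by $m^{-3}$ within one sample gap, of length about $1/n$. This needs a slope $n/m^3$, which is available only if

$$
n\lesssim m^3\mathcal C .
$$

Taking exponents gives (2). Table 1 lists the resulting thresholds.

| Initialization | $\gamma$ | $\gamma'$ | $\nu_c$ |
|---|---|---|---|
| NTK | $1/2$ | $0$ | $7/2$ |
| LeCun, He | $1/2$ | $1/2$ | $4$ |
| $\alpha=\beta_2=1$, $\beta_1=m^{-b}$, $b\ge0$ | $b$ | $b$ | $4$ |

*Table 1: Critical sample exponents for the target $(s-\frac12)_+^2$.*

### 4.3 Theoretical results

The rigorous versions of the following statements are in Section 5.

**Theorem 1\*.** *If the target passes convexly from a flat piece to a curved piece, then the population risk has no linear regime.*

**Theorem 2\*.** *For $(s-\frac12)_+^2$ and $n=m^\nu$, stationary points near initialization exist when $\nu<\nu_c$. When $\nu>\nu_c$ there are none, and training leaves in polynomial time.*

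**Theorem 3\*.** *If $\kappa'$ is bounded below and the singularity at $w_k=0$ is rounded, no flat piece is needed. For analytic densities vanishing at the endpoints, every non-affine analytic target destroys the linear regime.*

## 5 Theoretical regime characterization

Throughout, a *density* is a probability density $p$ that is positive almost everywhere on $[0,1]$.

**Assumption 1.** On some interval $[s_0-\tau,s_0+\tau]\subset(0,1)$, the target is convex. It is affine on the left half and strictly convex on the right half.

**Theorem 1 (population risk).** *Let $d\mu=p\,ds$ and let Assumption 1 hold. There are $c,C>0$, depending only on $s_0$ and $\tau$, such that the following holds with probability at least $1-Ce^{-cm}$ over $\theta^0$. For all $\kappa,\kappa'>0$ and every solution of (3),*

$$
\liminf_{t\to\infty}\mathrm{RD}(\theta(t))\ge c .
$$

One example is the $C^\infty$ target that equals $0$ for $s\le\frac12$ and $e^{-1/(s-1/2)}$ for $s>\frac12$.

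**Assumption 2.** The target is $f^*(s)=(s-\frac12)_+^2$. The measure $\mu$ is the empirical measure of $n$ independent uniform inputs, drawn independently of $\theta^0$. The limits $\gamma$, $\gamma'$ and $\nu=\lim\log n/\log m\in(0,\infty]$ exist, and $\gamma,\gamma'$ are finite and satisfy (1). We allow $n=\infty$, meaning that $\mu$ is Lebesgue measure.

**Theorem 2 (sample threshold).** *Let Assumption 2 hold and put $\nu_c=4-\gamma+\gamma'_+$.*

*(a) Suppose $\nu>\nu_c$. There are an absolute constant $c>0$ and an exponent $A=A(\gamma,\gamma')$ such that, with probability tending to one, no admissible stationary point has $\mathrm{RD}<c$, and every solution satisfies*

$$
\big|\{t\ge0:\mathrm{RD}(\theta(t))<c\}\big|\le m^A .
$$

*(b) Suppose $\nu<\nu_c$. For each $\varepsilon>0$, with probability tending to one there is an admissible stationary point with $\mathrm{RD}\le\varepsilon$ at which every $a_k$ has its initial sign.*

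**Remark 1.** Part (b) shows that $\nu_c$ is the exact threshold for the existence of resting points. It does not assert that the flow reaches one of them.

**Remark 2.** These results are compatible with kernel approximations on shorter time scales. Indeed, (4) and the Cauchy–Schwarz inequality give $\|\theta_w(t)-\theta_w^0\|^2\le\kappa' tR(\theta^0)$ for every $\mu$.

Without a flat piece we also need to use stability. This requires a convention at $w_k=0$, where the population risk is not differentiable and solutions can branch. Fix any $\epsilon>0$, which may depend on $m$ and be arbitrarily small. Let $\psi$ be a nondecreasing, piecewise polynomial $C^2$ function on $[0,\infty)$ that is a positive multiple of $\varrho^2$ near $\varrho=0$ and equals $1$ for $\varrho\ge\epsilon$. Let $R_\epsilon$ be the risk with each $w_k$ replaced by $\psi(|w_k|)w_k$. The *rounded flow* is

$$
\dot a_k=-\frac1{\kappa'}\,\partial_{a_k}R_\epsilon,\qquad \dot w_k=-\kappa'\,\nabla_{w_k}R_\epsilon .
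$$

It coincides with (3) as long as all $|w_k|\ge\epsilon$.

**Assumption 3.** The density $p$ and the target $f^*$ extend analytically to a neighbourhood of $[0,1]$. Moreover, $p>0$ on $(0,1)$, $p(0)=p(1)=0$, and $f^*$ is not affine.

**Theorem 3 (analytic targets).** *Let $d\mu=p\,ds$, let Assumption 3 hold, and fix $\kappa_0\in(0,1]$. There are $c,C>0$, depending only on $p,f^*,\kappa_0$, with the following property. For any $\kappa,\kappa',\epsilon>0$, with probability at least $1-Ce^{-cm}$ under independent Gaussian initialization, the rounded flow satisfies:*

*(a) $\sup_t\mathrm{RD}(\theta(t))\ge c$, if $\kappa'\ge\kappa_0$;*

*(b) $\sup_t\|\theta(t)-\theta^0\|/\|\theta^0\|\ge c$, whatever the value of $\kappa'$.*

The proofs share one starting point: a small $\mathrm{RD}$ leaves neurons in each of finitely many prescribed open sets (Lemma 1). For Theorem 1, these neurons force the residual to vanish on part of the flat piece, and convexity prevents it from becoming nonzero again. For Theorem 2, Proposition 6 makes this quantitative in both directions. For Theorem 3, stability prevents positive neurons from piling up. Their knots must then follow a density determined by the target, which is incompatible with their initial density.

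## 6 Conclusions and discussion

The linear regime, defined over all training time, depends on the sample size as well as on $(\gamma,\gamma')$. For the population risk it can be empty, so that no choice of scales freezes the features. For a piecewise quadratic target, polynomially many samples already suffice, and the stationary points near initialization disappear at $n=m^{3+o(1)}\mathcal C$.

Several problems remain open: (i) whether the flow itself leaves at a smaller sample size than $m^{\nu_c}$; (ii) whether $\mathrm{RD}$ stays bounded afterwards, so that the former linear regime becomes critical; (iii) the true exit time, since our exponent $A$ is crude; (iv) inputs that fill a region of dimension two or more, where the cell structure used here is unavailable.

## Appendix A. Technical lemmas

**Lemma 1 (occupied sets).** *Let $U_1,\dots,U_j$ be nonempty open subsets of $\mathbb R^2$. There are $c\in(0,1)$ and $C$ such that, with or without ASI, the following hold with probability at least $1-Ce^{-cm}$:*

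*(i) $m\le\|\theta_w^0\|^2\le4m$ and $\|\theta_a^0\|^2\le4m$;*

*(ii) every $\theta$ with $\mathrm{RD}(\theta)<c$ has an input weight in each $U_i$.*

*Proof.* Part (i) is a chi-square tail bound. Choose discs $B(z_i,2\delta)\subset U_i$. By the Chernoff bound, there is $\pi_*>0$ such that, outside an event of exponentially small probability, each $B(z_i,\delta)$ contains at least $\pi_*m$ initial weights. Under (i),

$$
\mathrm{RD}(\theta)<c\quad\Longrightarrow\quad\#\{k:|w_k-w_k^0|\ge\delta\}\le4c^2m/\delta^2 . \tag{6}
$$

Take $c$ so small that $4c^2/\delta^2<\pi_*$. With ASI, apply the tail bounds to the independent half. ∎

We always include among the $U_i$ small discs around $(0,1)$ and $(1,1)$. They provide two full neurons with uniformly linearly independent input weights.

**Lemma 2 (end values of a convex residual).** *Let $\lambda$ be a finite measure whose support has extreme points $\alpha\le\beta$. Let $e$ be continuous and convex on $[\alpha,\beta]$, orthogonal to affine functions in $L^2(\lambda)$, and not zero $\lambda$-almost everywhere. Then $e(\alpha)>0$ and $e(\beta)>0$.*

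*Proof.* Suppose $e(\alpha)\le0$, and let $z$ be the last point of $[\alpha,\beta]$ where $e\le0$. By convexity, $e(s)(s-z)\ge0$ on $[\alpha,\beta]$. The integral of this function is zero, so $e=0$ almost everywhere off $\{z\}$. Together with $\int e\,d\lambda=0$, this gives $e=0$ almost everywhere, a contradiction. The other end is symmetric. ∎

For the population risk, the *nodes* of $\theta$ are $0$, $1$ and the knots of the neurons with $a_k\ne0$. A *cell* is the closed interval between two consecutive nodes. The network is affine on each cell.

**Lemma 3 (stationary points).** *Let $d\mu=p\,ds$, and let $\theta$ be stationary with two linearly independent full neurons. Put $g(b)=\int r(s)(s-b)_+\,p\,ds$.*

*(i) The function $g$ vanishes at every knot, and both $g$ and $g'$ vanish at every node.*

*(ii) If $g$ and $g'$ vanish at $\alpha<\beta$, then $r$ is orthogonal to affine functions in $L^2([\alpha,\beta],p\,ds)$.*

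*(iii) An interval containing $j\ge3$ distinct knots contains at least $j-2$ zeros of $r$.*

*(iv) If $f^*$ is strictly convex on an open interval containing five distinct knots, then that interval contains a node.*

*Proof.* The $a$-equations of the two full neurons give $\int r\,x\,p\,ds=0$. Hence $g=g'=0$ at $0$ and $1$. It also follows that left- and right-facing neurons impose the same conditions. The $a$-equation of a neuron with knot $b$ says $g(b)=0$. If $a_k\ne0$, its $w$-equation adds $g'(b)=-\int_b^1rp\,ds=0$. This proves (i).

The conditions $g(b)=g'(b)=0$ are equivalent to $\int_b^1r\,x\,p\,ds=0$, which gives (ii).

For (iii), Rolle's theorem gives $j-1$ zeros of $g'$. The integral of $rp$ between consecutive ones vanishes, so $r$ has a zero strictly between them.

For (iv), if there were no node then $r$ would be strictly convex on the interval. It would have at most two zeros, contradicting (iii). ∎

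## Appendix B. Proof of Theorem 1

Put $J_-=(s_0-\tau,s_0)$ and $J_+=(s_0,s_0+\tau)$. Apply Lemma 1 with discs chosen so that $\mathrm{RD}<c$ forces two independent full neurons, seven distinct knots in $J_-$, and five distinct knots in $J_+$.

**Step 1: no stationary point has $\mathrm{RD}<c$.** Suppose $\theta$ is such a point. We first find a subinterval of $J_-$ on which $r$ and $g$ vanish identically.

If $J_-$ contains two nodes, it contains a cell. On this cell $r$ is affine and orthogonal to affine functions, so $r=0$, and then $g=0$.

Otherwise $J_-$ is covered by at most two closed intervals on which $r$ is affine, and one of them contains four knots. By Lemma 3(iii), $r$ has two zeros there and so vanishes. Then $g$ is affine there with four zeros, so it vanishes too.

Extend this subinterval to the right for as long as $r=0$, and call the resulting endpoint $\alpha$. Then

$$
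r(\alpha)=g(\alpha)=g'(\alpha)=0 .
$$

We have $\alpha\le s_0$, because a piecewise affine function cannot agree with a strictly convex function on an interval.

By Lemma 3(iv), $J_+$ contains a node. So the first node $\beta>\alpha$ is less than $s_0+\tau$. On $[\alpha,\beta]$ the residual is convex. It is orthogonal to affine functions by Lemma 3(ii), and it is not identically zero by the choice of $\alpha$. Lemma 2 gives $r(\alpha)>0$, a contradiction.

**Step 2: the trajectory.** Suppose $\liminf_t\mathrm{RD}(\theta(t))<c$. By (5), there are times $t_j\to\infty$ with $\theta(t_j)\to\theta^*$ and $\mathrm{RD}(\theta^*)<c$.

By Step 1, $\theta^*$ is not stationary. So for some $k$, either $w_k\cdot D_k\neq0$, or $w_k\ne0$ and $a_kD_k\ne0$. The relevant quantity is continuous near $\theta^*$, because $\mu$ has no atoms. Hence $V$ is bounded below on a neighbourhood of $\theta^*$.

The speed of (3) is bounded on that neighbourhood. After each large $t_j$, the trajectory therefore stays in it for a fixed length of time. By (4), $R\to-\infty$, which is impossible. ∎

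## Appendix C. Proof of Theorem 2

In this appendix $f^*=(s-\frac12)_+^2$, and $c,C$ denote absolute constants. Call $\mu$ *$\Delta$-regular* if

$$
\big|\mu(I)-|I|\big|\le\sqrt{\Delta|I|}+\Delta\qquad\text{for every interval }I\subset[0,1].
$$

Lebesgue measure is $\Delta$-regular for every $\Delta>0$.

**Lemma 4 (regularity of the sample).** *With probability at least $1-2n^{-3}$, the empirical measure is $\Delta$-regular for all $\Delta\ge C\log n/n$.*

*Proof.* For a fixed interval, Bernstein's inequality bounds the deviation by $\sqrt{2|I|y/n}+y/n$ with probability at least $1-2e^{-y}$. Take $y=5\log n$ and a union bound over the at most $n^2$ intervals with endpoints in $n^{-1}\mathbb Z$. Any interval lies between two of these, the inner one possibly empty, whose lengths are within $2/n$ of its own. ∎

### C.1 Rigidity of nearly stationary splines

Fix $L\ge1$, an integer $N\ge2$, a point $s_*\in[0,\frac12-\frac1N]$, and a $\Delta$-regular measure $\mu$. We consider the following situation.

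**(H)** The interval $[s_*,1]$ is divided into at most $N$ closed cells $I$. Each carries a nonnegative measure $\mu_I$, and $\sum_I\mu_I=\mu|_{[s_*,1]}$. A continuous function $f$ is affine on each cell. The residual $r=f^*-f$ is $L$-Lipschitz and satisfies $|r|\le L$. On every cell,

$$
\Big|\int r\,x\,d\mu_I\Big|\le\Delta^5 .
$$

**Lemma 5 (one cell).** *There is an absolute constant $K\ge4$ with the following property. Under (H), let $I=[\alpha,\beta]$ be a cell with $\beta>\frac12$ and length $h\ge K\Delta$. Put $\ell=\beta-\max(\alpha,\frac12)$. Then $|r|\le C(\ell^2+\Delta^3)$ on $I$. If also $\ell\ge K\Delta$, then*

$$
\frac{\ell^3}{12h}\le r(\alpha)\le\frac{\ell^3}{h},\qquad \frac{\ell^2}{12}\le r(\beta)\le2\ell^2,\qquad \int r^2d\mu_I\ge c\ell^5, \tag{7}
$$

*and $|r'|\le C\ell^3/h^2$ on $(\alpha,\beta-\ell)$. If $\ell=h$, then $|r(\beta)-r(\alpha)|\le Ch^{3/2}\Delta^{1/2}$.*

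*Proof.* The measure $\mu_I$ equals $\mu$ in the interior of $I$ and is at most $\mu$ at its ends. For a subinterval $I'$ of length at least $\Delta$, integration by parts therefore gives

$$
\Big|\int_{I'}\phi\,d\mu_I-\int_{I'}\phi\,ds\Big|\le2\sqrt{\Delta|I'|}\,\Big(\sup_{I'}|\phi|+\int_{I'}|\phi'|\,ds\Big). \tag{8}
$$

On $I$, write $r=F-P$, where $F=(s-\beta+\ell)_+^2$ and $P$ is affine. Use the basis $1,\ (s-\alpha)/h$. By (8), its Gram matrix under $\mu_I/h$ is within $C\sqrt{\Delta/h}$ of its Gram matrix under $ds/h$. So it is uniformly invertible when $K$ is large.

By (H), the moments of $P$ against this basis under $\mu_I/h$ agree with those of $F$ up to $C\Delta^5/h^2\le C\Delta^3$. Since $0\le F\le\ell^2$, the first claim follows.

Now let $\ell\ge K\Delta$, and let $\bar P$ be the Lebesgue least-squares line of $F$ on $I$. The moments of $F$ under $ds/h$ are at most $\ell^3/h$. By (8) on $[\beta-\ell,\beta]$, they change by at most $C\sqrt{\Delta\ell}\,\ell^2/h$ under $\mu_I/h$. Therefore

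$$
\sup_I|\bar P|\le C\frac{\ell^3}{h},\qquad \sup_I|P-\bar P|\le C\sqrt{\frac\Delta\ell}\;\frac{\ell^3}{h}. \tag{9}
$$

For the ramp $(s-\beta+y)_+$ with $0\le y\le h$, the normal equations give the Lebesgue residuals $y^2(h-y)/h^2$ at $\alpha$ and $y(h-y)^2/h^2$ at $\beta$. Since $F=2\int_0^\ell(s-\beta+y)_+\,dy$,

$$
(F-\bar P)(\alpha)=\frac2h\int_0^\ell y^2\Big(1-\frac yh\Big)dy\in\Big[\frac{\ell^3}{6h},\frac{2\ell^3}{3h}\Big],
$$

$$
(F-\bar P)(\beta)=2\int_0^\ell y\Big(1-\frac yh\Big)^2dy\in\Big[\frac{\ell^2}{6},\ell^2\Big].
$$

Both values equal $h^2/6$ when $\ell=h$. For large $K$, (9) now gives all the claims about end values and the slope.

Finally, $r$ is a monic quadratic on $[\beta-\ell,\beta]$, so the Lebesgue integral of $r^2$ there is at least $\ell^5/180$. By (8) and the equivalence of norms on quadratics, passing to $\mu_I$ changes this integral by a factor $1+O(K^{-1/2})$. ∎

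**Proposition 6 (rigidity).** *There are absolute constants $c_0,z_0>0$ such that the following holds. Assume (H) and $LN^3\Delta\le c_0$. Let $I_0=[\alpha_0,\frac12+\ell]$ be the cell with $\alpha_0\le\frac12$ and $\ell>0$. Then:*

*(i) $\ell\ge c/N$, $\ \alpha_0\le s_*+K\Delta$, and $\ell^3/12\le r(\alpha_0)\le\ell^3/|I_0|$;*

*(ii) every cell to the right of $I_0$ has length at most $C\ell$, and $\ell^4\le C\int_{[s_*,1]}r^2d\mu$;*

*(iii) if $s_*=0$, then $r\ge cN^{-3}$ on $[0,z_0]$.*

*Proof.* Call a cell *long* if its length is at least $K\Delta$, and *short* otherwise. The constant $c_0$ is taken small compared with all the other constants.

**Step 1: the curved side.** Put $\Phi=\log(N^{-2}+|r|)$. Across a long cell of length $h$ to the right of $I_0$, Lemma 5 bounds the change of $\Phi$ by

$$
\frac{Ch^{3/2}\Delta^{1/2}}{N^{-2}+h^2/12}\le C\sqrt{N\Delta}.
$$

Across a short cell the change is at most $N^2LK\Delta$. The total change over at most $N$ cells is therefore at most $C\sqrt{c_0}$.

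Suppose $\ell\le\frac14$. Then some cell to the right of $I_0$ has length at least $1/(4N)$. By (7), $r\ge1/(192N^2)$ at its ends. For small $c_0$ we conclude:

$$
\text{at the cell ends in }[\tfrac12+\ell,1],\text{ the values of }|r|\text{ are at least }cN^{-2}\text{ and agree within a factor }3. \tag{10}
$$

**Step 2: the flat side.** We claim that

$$
\alpha_0>s_*+K\Delta\quad\Longrightarrow\quad|r(\alpha_0)|\le CL\Delta\le Cc_0N^{-3}. \tag{11}
$$

On a cell to the left of $I_0$, the residual is affine, with a coefficient vector of norm at most $3L$. So (H) gives $\int r^2d\mu_I\le3L\Delta^5$. The sum over all such cells is at most $3NL\Delta^5\le\Delta^4$.

The interval $(\alpha_0-K\Delta,\alpha_0)$ has $\mu$-mass at least $\Delta$. It therefore contains a point where $|r|\le\Delta$. The Lipschitz bound proves (11).

**Step 3: the junction.** Suppose $I_0$ is short. Then $\ell\le\frac14$, and (10) gives $|r(\alpha_0)|\ge cN^{-2}-LK\Delta$. Also $\alpha_0>\frac12-K\Delta>s_*+K\Delta$. This contradicts (11), so $I_0$ is long.

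Lemma 5 now gives $|r(\frac12+\ell)|\le C(\ell^2+\Delta^3)$. If $\ell\le\frac14$, then (10) yields $\ell\ge c/N$. The same bound is trivial if $\ell>\frac14$. In particular $\ell\ge K\Delta$, so (7) applies and $r(\alpha_0)\ge\ell^3/12\ge cN^{-3}$. By (11), $\alpha_0\le s_*+K\Delta$. This proves (i).

If $\ell>\frac14$, then (ii) follows from (7) for $I_0$. Otherwise, (7) and (10) show that every long cell to the right of $I_0$ has length comparable to $\ell$. The short cells have length at most $\ell$ each and total length at most $NK\Delta\le\frac18$. So these long cells cover a length of at least $\frac18$. Summing the last bound in (7) over them proves (ii).

If $s_*=0$, then $|I_0|\ge\frac14$, so $|r'|\le C\ell^3$ on $(\alpha_0,\frac12)$. On $[0,\alpha_0]$, the residual varies by at most $LK\Delta$. Hence $r\ge\ell^3/24$ on $[0,z_0]$ for a small absolute $z_0$. This proves (iii). ∎

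### C.2 Proof of part (a)

Set

$$
L=1+32\,\mathcal C,\qquad N=m+1,\qquad \Delta=\frac{c_0}{LN^3},\qquad \Lambda=\max(m,\kappa,\kappa^{-1},\kappa',\kappa'^{-1}).
$$

By (1), $\Delta=m^{-\nu_c+o(1)}$. Since $\nu>\nu_c$, Lemma 4 shows that $\mu$ is $\Delta$-regular with probability tending to one.

Apply Lemma 1 with the two discs of full neurons and a small disc around $(-1,\frac34z_0)$. For a neuron in the last disc, $\sigma(w_k\cdot x)$ is supported in $[0,z_0]$ and is at least $z_0/8$ on $[0,z_0/2]$. We call such a neuron a *probe*.

Let $\theta$ be admissible with $\mathrm{RD}(\theta)<c$, and take any choice of the $\xi_k$. We claim that, for large $m$,

$$
V>\Lambda^{-4}\Delta^{12}. \tag{12}
$$

We have $\|\theta_w\|\le4\sqrt m$, and (5) gives $\|\theta_a\|\le2\sqrt m+4\sqrt m/\kappa'$. Hence $\kappa\sum_k|a_k||w_k|\le16\,\mathcal C$. The residual of the network, and that of any subnetwork, is therefore bounded by $L$ and is $L$-Lipschitz.

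Suppose (12) fails. By (4),

$$
|w_k\cdot D_k|\le\Lambda^{3/2}V\le\Delta^{12},\qquad |a_k||D_k|\le\Lambda^{3/2}V . \tag{13}
$$

The two full neurons then give $|\int r\,x\,d\mu|\le C\Delta^{12}$.

Call a neuron *heavy* if $\kappa|a_k||w_k|\ge\Delta^6/m$. A heavy neuron has $|a_k|\ge\Delta^6/(4\Lambda^{5/2})$, and so $|D_k|\le4\Delta^6$ by (13). Let $f$ be the subnetwork of heavy neurons. Then $|f-f_\theta|\le2\Delta^6$.

Divide $[0,1]$ into cells at the knots of the heavy neurons. For each such knot $b$, choose one heavy neuron $k$ located there. Put $\chi_b=\xi_k$ if it faces right and $\chi_b=1-\xi_k$ if it faces left. Also put $\chi_0\equiv1$ and $\chi_1\equiv0$. In all cases $|\int r\chi_b\,x\,d\mu|\le C\Delta^6$.

The measures $\mu_{[\alpha,\beta]}=(\chi_\alpha-\chi_\beta)\mu$ are nonnegative, are carried by their cells, and sum to $\mu$. The cell moments of $f^*-f$ are at most $C\Delta^6\le\Delta^5$. So (H) holds for $f$ with $s_*=0$.

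Proposition 6(iii) and the bound $|f-f_\theta|\le2\Delta^6$ give $f^*-f_\theta\ge cm^{-3}$ on $[0,z_0]$. A probe then satisfies

$$
w_k\cdot D_k=\int(f^*-f_\theta)\,\sigma(w_k\cdot x)\,d\mu\ge cm^{-3},
$$

which contradicts (13). This proves (12).

In particular, no admissible stationary point has $\mathrm{RD}<c$. By (4) and $R(\theta^0)\le L^2$, a solution spends a total time of at most $L^2\Lambda^8\Delta^{-24}\le m^A$ in $\{\mathrm{RD}<c\}$. ∎

### C.3 Proof of part (b)

Put $\zeta=1-\gamma+\gamma'_+>0$, so that $\mathcal C=m^{\zeta+o(1)}$ and $0<\nu<3+\zeta$. Choose

$$
\max\Big(0,\frac{\nu-\zeta}{3}\Big)<\omega<\min\Big(1,\frac\nu3\Big),\qquad N=\lfloor m^\omega\rfloor,\qquad \Delta=\frac{C\log n}{n}.
$$

Then

$$
N\to\infty,\qquad N=o(m),\qquad N^3\Delta\to0,\qquad n/N^3=o(\mathcal C). \tag{14}
$$

Work on the event of Lemma 4, and fix $\delta\in(0,\frac1{10})$. Inside $[\frac12-2\delta,\frac12-\delta]$, choose an interval $[s_-,s_*]$ of length $\delta/(3n)$ that contains no sample point.

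**Step 1: a stationary spline on $[s_*,1]$.** Divide the sample points in $[s_*,1]$ into at most $N$ consecutive blocks $B_j$. Fit each block by its least-squares line $P_j$, using the tangent of $f^*$ if the block is a single point. Choose a division with the least total squared error, and among those one with the fewest blocks.

Taking one block in $[s_*,\frac12]$ and cutting $(\frac12,1]$ into equal parts shows that the error, integrated against $\mu$, is at most $CN^{-4}$.

A least-squares slope is an average of chord slopes. So the slopes of the $P_j$ are nondecreasing in $j$ and lie in $[0,1]$.

The residual $e_j=f^*-P_j$ is nonnegative at the extreme points of $B_j$ and everywhere beyond them. This follows from convexity if $e_j$ vanishes on $B_j$. Otherwise $e_j$ is positive at the extreme points by Lemma 2 and negative somewhere between them, and convexity applies again.

Let $s$ be the last point of $B_j$ and $s'$ the first point of $B_{j+1}$. Moving either point to the other block cannot lower the error. Hence

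$$
0\le e_j(s)\le e_{j+1}(s),\qquad 0\le e_{j+1}(s')\le e_j(s').
$$

So $P_j$ and $P_{j+1}$ meet at some $b_j\in[s,s']$. These points are distinct. Indeed, if $b_{j-1}=b_j$, then $B_j=\{b_j\}$ is fitted exactly by $P_{j-1}$ and could be merged with $B_{j-1}$.

Joining the lines at the $b_j$ gives a continuous function $f$. Its residual is $1$-Lipschitz and has a zero. Thus (H) holds with $L=1$ and $\mu_I=\mu|_{B_j}$, and all cell moments are exactly zero.

Proposition 6 gives $\ell\le C/N$. It also shows that every point of $[\frac12,1]$ is within $C/N$ of some $b_j$, and that

$$
|f(s_*)|\le r(\alpha_0)+K\Delta\le CN^{-3}/\delta .
$$

**Step 2: hiding the step.** Extend $f$ by zero on $[0,s_-]$ and affinely on $[s_-,s_*]$. By (14), the total variation of $f'$ is at most

$$
C+Cn/(\delta^2N^3)=o(\mathcal C).
$$

The residual $r=f^*-f$ vanishes at all sample points to the left of $s_*$, and $\int r\,x\,d\mu=0$.

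Call the $b_j$ and all points of $(0,s_*]$ *sites*. For each site $b$ there is a function $\chi_b$ with $\int r\chi_b\,x\,d\mu=0$ that equals $0$ to the left of $b$, equals $1$ to the right, and has $\chi_b(b)\in\{0,1\}$. Taking $\xi_k=\chi_b$ or $1-\chi_b$ shows that any network representing $f$ whose knots are all sites has $D_k=0$ for every $k$. Such a network is stationary.

**Step 3: representing $f$ near initialization.** Among the first $\lfloor\delta m\rfloor$ neurons, take those with $|a_k^0|,|w_k^0|\in[1,2]$, and match them in pairs of opposite sign. With probability tending to one, this gives at least $c\delta m$ *reserve pairs* and leaves $o(m)$ of these neurons unmatched. All neurons outside the reserve pairs form the *bulk*. With ASI, use mirrored pairs as the reserve pairs.

Choose at most $C/\delta$ sites, depending only on the sample, so that every point of $[0,1]$ is within $3\delta$ of one of them. Rotate each bulk neuron that has a knot until its knot is the nearest chosen site. Keep $a_k$, $|w_k|$ and the direction in which it faces. The angle of rotation is at most $3\delta$.

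The output $f_{\rm bulk}$ is then an affine function plus at most $C/\delta$ ramps. By the sign symmetry of the $a_k^0$ and the law of large numbers, each coefficient is $o(m\kappa)$ in probability. With ASI the coefficients vanish. Consequently

$$
f-f_{\rm bulk}=\sum_{j=1}^{J}C_j\,\sigma(\hat w_j\cdot x),\qquad J=o(m),\qquad\sum_j|C_j|=o(\mathcal C), \tag{15}
$$

where each $\hat w_j$ is a unit vector that is either full or has its knot at a site.

Now increase the norm $\varrho$ of a reserve neuron from $|w_k^0|$ to $10$, keeping (5) and the sign of $a_k$. Its amplitude

$$
|a_k||w_k|=\varrho\sqrt{(a_k^0)^2+(\varrho^2-|w_k^0|^2)/\kappa'^2}
$$

starts at a value of at most $4$ and ends at a value of at least $5+1/\kappa'$. A reserve pair with common direction $\hat w$ can therefore produce $y\,\sigma(\hat w\cdot x)$ for any $|y|\le\kappa(1+1/\kappa')=\mathcal C/m$.

Realizing (15) takes at most $J+m\sum_j|C_j|/\mathcal C=o(m)$ pairs. Give each remaining pair a full direction and zero net amplitude.

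The resulting network is admissible, keeps all signs, and represents $f$ with all its knots at sites. So it is stationary. The bulk has moved by at most $3\delta\|\theta_w^0\|$ and the reserve by at most $C\sqrt{\delta m}$. Hence $\mathrm{RD}\le C\sqrt\delta$, which is at most $\varepsilon$ for small $\delta$. ∎

## Appendix D. Proof of Theorem 3

Put $q=\big(p\,({f^*}'')^2\big)^{1/5}$.

**Lemma 7 (equidistribution).** *Let $J\subset(0,1)$ be a compact interval on which ${f^*}''>0$. There is $\delta_J>0$ with the following property. At a stationary point as in Lemma 3, consider any chain of consecutive cells in $J$, each of length at most $\delta_J$. Then the numbers $\int_Iq\,ds$ for these cells agree within a factor $2$.*

*Proof.* Let $I$ have centre $z$ and length $h$. Write $s=z+hy$ with $|y|\le\frac12$. Put $A_1={f^*}'''(z)/{f^*}''(z)$ and $A_2=p'(z)/p(z)$. Up to an affine function,

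$$
f^*=\tfrac12{f^*}''(z)h^2\big(y^2+\tfrac13A_1hy^3+O(h^2)\big),\qquad p=p(z)\big(1+A_2hy+O(h^2)\big),
$$

uniformly in $J$. By Lemma 3, $r$ is the least-squares residual on $I$. Solving the two normal equations gives

$$
r=\tfrac12{f^*}''(z)h^2\Big(y^2-\tfrac1{12}-\tfrac1{15}A_2hy+\tfrac13A_1h\big(y^3-\tfrac3{20}y\big)+O(h^2)\Big).
$$

Let $W={f^*}''/q^2$, whose logarithmic derivative at $z$ is $(A_1-2A_2)/5$. At the two ends of the cell,

$$
\begin{aligned}
r(z\pm\tfrac h2)&=\frac{{f^*}''(z)h^2}{12}\Big(1\pm\frac{A_1-2A_2}{10}\,h+O(h^2)\Big)\\
&=\frac{W(z\pm\frac h2)}{12}\Big(\int_Iq\,ds\Big)^2\big(1+O(h^2)\big).
\end{aligned}
$$

Since $r$ is continuous, $\log\int_Iq\,ds$ changes by $O(h^2+h'^2)$ between adjacent cells of lengths $h$ and $h'$. The sum of these changes along the chain is $O(\delta_J)$. ∎

We use two published results.

* **Kurdyka [13].** A bounded gradient trajectory of a $C^1$ function definable in an o-minimal structure has finite length. It therefore converges to a critical point.
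* **Lee et al. [14].** Let $T$ be a $C^1$ self-map of Euclidean space with everywhere invertible derivative. The points whose orbits converge to a fixed point at which $DT$ has an eigenvalue of modulus greater than one form a Lebesgue null set.

**Proposition 8 (limits of the rounded flow).** *For almost every initial point, a bounded trajectory of the rounded flow converges. The limit network, with input weights $\psi(|w_k|)w_k$, is stationary. At any knot $b$ with $r(b)>0$, it has at most two neurons with $a_k>0$.*

*Proof.* We first check that $R_\epsilon$ is $C^2$. The risk $R$ is a polynomial in the $a_k$ and in the functions

$$
\int f^*\sigma(w_k\cdot x)\,p\,ds,\qquad \int\sigma(w_k\cdot x)\sigma(w_l\cdot x)\,p\,ds .
$$

For continuous $\phi$ and $w=(u,v)\neq0$, the Hessian of $\int\phi\,\sigma(w\cdot x)\,p\,ds$ equals $\phi(b)p(b)(b,1)(b,1)^{\mathsf T}/|u|$ if $w$ has a knot $b$, and is zero otherwise. This is continuous because $p(0)=p(1)=0$. The mixed derivatives in $w_k,w_l$ are integrals of $xx^{\mathsf T}p$ over intervals and are also continuous.

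So these functions are $C^2$ for nonzero arguments and homogeneous of degree one in each argument. Multiplication by $\psi(|w_k|)$ raises the degree to three near $w_k=0$. Hence $R_\epsilon$ is $C^2$ everywhere.

On each of finitely many semialgebraic sets, $R_\epsilon$ is a polynomial in semialgebraic functions and in primitives of $s^jp$ and $s^jpf^*$ evaluated at the knots. It is therefore definable in the o-minimal structure of restricted analytic functions.

A linear rescaling turns the rounded flow into a Euclidean gradient flow, which exists for all positive times because $R_\epsilon\ge0$. By [13], bounded trajectories converge. By [14], applied to the time-one map, the Hessian at the limit is positive semidefinite for almost every initial point.

The map $w\mapsto\psi(|w|)w$ is a diffeomorphism of $\mathbb R^2\setminus\{0\}$ that preserves directions. So the limit network is stationary in the sense of Section 3.

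Suppose three positive neurons share a knot $b$ with $r(b)>0$. Two of them face the same way. Let $c_1,c_2>0$ be their contributions to the slope jump at $b$. Move their knots to $b+y/c_1$ and $b-y/c_2$, keeping $c_1$ and $c_2$ fixed.

For $y>0$, this adds to the network a tent of height $y$ on $[b-y/c_2,\,b+y/c_1]$. The risk changes by

$$
-\tfrac12\,r(b)p(b)\,(c_1^{-1}+c_2^{-1})\,y^2+o(y^2).
$$

The perturbation is a $C^2$ curve through a critical point of $R_\epsilon$, so the Hessian has a negative eigenvalue. This is a contradiction. ∎

**Proof of Theorem 3.** We first record the conservation law of the rounded flow. Put $\varphi(\varrho)=\varrho\psi(\varrho)$ and $E(\varrho)=2\int_0^\varrho\varphi/\varphi'$. Since $\psi'\ge0$, we have $0\le E(\varrho)\le\varrho^2$.

The output of neuron $k$ depends on $a_k$ and $|w_k|$ only through $a_k\varphi(|w_k|)$. Differentiating shows that $\kappa'^2a_k^2-E(|w_k|)$ is constant. This has two consequences:

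* A trajectory with bounded $\mathrm{RD}$ is bounded.
* If $\kappa'a_k^0>|w_k^0|$, then $a_k$ stays above a positive constant.

By analyticity, and after changing the signs of $f^*$ and all the $a_k$ if necessary, ${f^*}''>0$ on some interval $(0,s_1]$ with $s_1<1$. Let

$$
\pi_0=\mathbb P\big(\kappa_0a_1^0>|w_1^0|\ge1\big)>0 .
$$

Since $q(0)=0$, we can fix $\tau\in(0,s_1/8)$ such that

$$
\frac{400}{\pi_0}\max_{[0,2\tau]}q<\int_{s_1/4}^{s_1/2}q\,ds . \tag{16}
$$

Put $J=[\tau/2,s_1]$ and $\delta=\min(\delta_J,\tau/4)$.

Call a neuron *marked* if $\kappa_0a_k^0>|w_k^0|\ge1$ and its initial knot lies in $[4\tau/3,5\tau/3]$. The ratio $-v_k^0/u_k^0$ is standard Cauchy and independent of $(a_k^0,|w_k^0|)$. So a neuron is marked with probability at least $\pi_0\tau/(6\pi)$. Outside an event of exponentially small probability, at least $\pi_0\tau m/20$ neurons are marked.

By Lemma 1 and (6), we can choose $c$ so that, with probability at least $1-Ce^{-cm}$, every $\theta$ with $\mathrm{RD}(\theta)\le c$ has the following properties:

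1. It has two linearly independent full neurons.
2. Every open subinterval of $J$ of length $\delta$ contains five distinct knots.
3. At least $\pi_0\tau m/40$ marked neurons have their knots in $[\tau,2\tau]$.

To prove (a), suppose that $\kappa'\ge\kappa_0$ and $\sup_t\mathrm{RD}<c$. Outside a null set, the trajectory has a limit as in Proposition 8. The limit has the three properties above, and all its marked neurons are positive.

By Lemma 3(iv), every cell meeting $[\tau,s_1/2]$ lies in $J$ and has length at most $\delta$. By Lemma 2, $r>0$ at every node in $[\tau,2\tau]$. Each such node therefore carries at most two marked neurons.

It follows that $[\tau,2\tau]$ contains at least $\pi_0\tau m/80$ nodes, and hence at least $\pi_0\tau m/100$ cells when $m$ is large. One of these cells satisfies

$$
\int_Iq\,ds\le\frac{100}{\pi_0m}\max_{[0,2\tau]}q .
$$

By Lemma 7, every cell meeting $[\tau,s_1/2]$ satisfies twice this bound. There are at most $m+1\le2m$ cells in all. Summing over them gives

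$$
\int_{s_1/4}^{s_1/2}q\,ds\le\frac{400}{\pi_0}\max_{[0,2\tau]}q ,
$$

which contradicts (16). This proves (a); small values of $m$ are covered by enlarging $C$.

For (b), suppose $\sup_t\|\theta(t)-\theta^0\|/\|\theta^0\|<c'$. The trajectory is bounded, and Lemma 1(i) gives $\mathrm{RD}\le3c'$. Marked neurons have $a_k^0>1$, so at most $8c'^2m$ of them have $a_k\le0$ in the limit. By this bound and (6), for small $c'$ at least $\pi_0\tau m/40$ marked neurons are positive and have their knots in $[\tau,2\tau]$. The same count again contradicts (16). ∎
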